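# RESTORATION OF IMAGES UNDER BOUNDED NOISE: LOCAL ERROR AND THE CHOICE OF THE FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image is observed with possibly dependent noise whose bounds are known and are approached with positive conditional probability. It is restored by minimizing a functional over all functions compatible with these bounds. We treat the discrete gradient functionals $T_p$, $1\le p<\infty$, on a $d$-dimensional lattice, and the lexicographically minimized Lipschitz constant ($p=\infty$) on a compact metric space. The error at a point is bounded in terms of the oscillation of the image around that point. This gives strong consistency at the continuity points of every bounded image. On lattices, for Hölder classes of order at most 1 and noise with power-law mass near its bounds, we find the exact order of the risk for every $p$. In the uniform norm this order is minimax if and only if $p>d$ or $p=d\le2$.

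## 1. INTRODUCTION

In electron-beam diagnostics the images have sharp boundaries, and little may be known about the noise beyond its range. Dubonos, Gaifullin and Ushakov [1] proposed to restore such an image $f$ by minimizing a functional $T$ between the two envelopes that the data provide. Their main result (Theorem 2 of [1]) is uniform convergence with probability 1. It requires that $f$ be continuous, that $T[f]$ be finite, and that the sublevel sets of $T$ be compact in the uniform metric. It gives no rate. It also does not cover the experiment in [1], where the image is discontinuous and the functionals are the integrals $T_1$ and $T_2$ of powers of the first derivatives. In the plane these do not have compact sublevel sets.

We remove the three requirements for the lattice functionals $T_p$, $1\le p<\infty$, and for a Lipschitz minimizer on an arbitrary compact space. The noise assumption is no stronger than in [1]. Theorem 1 is a finite-sample bound at each observation point, valid for every bounded image, and Theorem 2 deduces strong consistency. Theorem 3 gives matching upper and lower bounds on lattices for Hölder images of order $\beta\le1$, when the noise has mass at least of order $t^\alpha$ within $t$ of each bound. For $p>d$ the estimate, which involves neither $\alpha$ nor $\beta$, is minimax in all the norms $L_\nu$, $1\le\nu\le\infty$, and adapts at a point with no logarithmic loss. For $p<d$ it loses a power of the sample size. Theorem 4 concerns the localization of boundaries.

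The rates that are possible under such noise are known from work on other estimates [2–6]. The closest results are the following two.

- Huang, Roberts and Calliess [6] obtain the uniform rate $v^*$ of Section 4 for Lipschitz interpolation. They assume independent errors and a random design, and the Hölder exponent and a bound on the Hölder constant must be supplied.
- Jirak, Meister and Reiß [4] adapt to unknown $\alpha$ and $\beta$ in dimension one, for independent one-sided errors. They show that in their model adaptation at a point must cost a logarithm.

Our bounds are adaptive in every dimension and allow dependent noise and discontinuous images. On the other hand, we use both noise bounds, and we do not exploit smoothness above 1, as [2, 4, 5] do. Pointwise results for total variation in penalized least squares, which is a different estimate, appear in [7, 8].

The threshold $p=d$ and its explanation by the capacity of points are familiar from perforated domains [9] and from learning on graphs [10, 11]. We also borrow Stampacchia's truncation method [12], lexicographic minimizers [13], and the usual many-bump construction for lower bounds [14]. To our knowledge, the local bound and the exact rates for the estimate of [1] are new.

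## 2. DEFINITIONS AND AUXILIARY RESULTS

Let $E$ be a compact space with metric $r_E$, let $f$ be a bounded real function on $E$, and let $V\subset E$ be a finite set of *sites*. The data are random envelopes $q_1,q_2$ on $V$. Put $\xi_1=f-q_1$ and $\xi_2=q_2-f$. Our only assumption on the noise is the following.

**(A)** We have $\xi_1,\xi_2\ge0$. For every $t>0$ there is $\pi(t)\in(0,1]$ such that, for $i=1,2$ and every finite set $S$ of sites,
$$P(\xi_i(x)>t\ \text{ for all }x\in S)\le \exp(-\pi(t)|S|).$$

For a given $t$, a site is an *upper pin* if $\xi_2\le t$ there, and a *lower pin* if $\xi_1\le t$.

In [1] one observes $n=(1+e)f+k$, where (implicitly) $f\ge0$, and the following conditions hold.

(a) The fields $e$ and $k$ are independent.

(b) $-a_2\le e\le a_1$ and $-b_2\le k\le b_1$, with $0<a_i<1$.

(c) For each $\varepsilon>0$ there is $\theta(\varepsilon)>0$ with this property: given its values at finitely many other sites, each field falls within $\varepsilon$ of either prescribed end of its range with probability at least $\theta(\varepsilon)$.

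As printed in [1], the inequalities for $e$ in (c) are conditioned on $k$. The proof of Lemma 1 there needs the reading given here.

**Lemma 1.** *Under (a)–(c), the envelopes $q_1=(n-b_1)/(1+a_1)$ and $q_2=(n+b_2)/(1-a_2)$ satisfy (A).*

PROOF. We have
$$\xi_1=\frac{(a_1-e)f+(b_1-k)}{1+a_1},\qquad \xi_2=\frac{(a_2+e)f+(b_2+k)}{1-a_2}.$$
Let $\varepsilon=(1-a_2)t/(1+\sup f)$. If $e(x)$ and $k(x)$ are both within $\varepsilon$ of the appropriate ends, then $\xi_i(x)\le t$. Given both fields at the other sites of $S$, this has probability at least $\theta(\varepsilon)^2$. Successive conditioning gives (A) with $\pi(t)=\theta(\varepsilon)^2$. ∎

By the *lattice case* we mean $E=[0,1]^d$ with the maximum norm $|\cdot|$ and $V=\{1/N,\dots,1\}^d$. In proofs we identify $V$ with $\Lambda=\{1,\dots,N\}^d$ and write $B(x,r)=\{y\in\Lambda:|y-x|\le r\}$. An edge joins two sites that differ by one step in one coordinate. For $1\le p<\infty$ put
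$$T_p[u;Q]=\sum_{\text{edges }\{y,z\}\subset Q}|u(y)-u(z)|^p,\qquad T_p[u]=T_p[u;\Lambda].$$
Up to a constant factor, this is the finite-difference form of the functional in Section 4 of [1].

A *box* is a product of integer intervals. It is an *$s$-box* if every side has between $s$ and $2s$ points. A box whose sides all have at least $s$ points can be partitioned into $s$-boxes. In Sections 2 and 3, positive constants $c,C,C_0,\dots$ depend only on $d$ and $p$.

**Lemma 2.** *Let $1\le p<\infty$.*

(i) *If no side of a box $Q$ exceeds $s$, then*
$$\sum_{x,y\in Q}|u(x)-u(y)|^p\le Cs^{d+p}T_p[u;Q]. \tag{1}$$
*Hence, for nonempty $G\subset Q$,*
$$\sum_Q|u|^p\le \frac{C}{|G|}\Big(s^{d+p}T_p[u;Q]+|Q|\sum_G|u|^p\Big). \tag{2}$$

(ii) *If $u$ vanishes at a point of an $s$-box $Q$, then $\sum_Q|u|^p\le C\,\Gamma(s)T_p[u;Q]$. Here $\Gamma(s)$ equals $s^d$ for $p<d$, $s^d(1+\log s)^{d-1}$ for $p=d$, and $s^p$ for $p>d$.*

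(iii) *If $u$ vanishes outside $A\subset\Lambda$ and $|A|\le N^d/2$, then $\sum_\Lambda|u|^p\le C|A|^{p/d}T_p[u]$.*

PROOF. (i) Join $x$ to $y$ by changing the coordinates in order. Each path has at most $ds$ edges, and each edge lies on at most $s^{d+1}$ paths. Hölder's inequality gives (1). For (2), sum $|u(x)|^p\le2^{p-1}(|u(x)-u(y)|^p+|u(y)|^p)$ over $x\in Q$ and $y\in G$.

(ii) Let $u(z)=0$, and let $\bar u$ be the mean of $u$ over $Q$. For an edge $\gamma$, write $|\nabla_\gamma u|$ for the absolute increment of $u$ along it. We claim that
$$|\bar u|\le C\sum_{\gamma\subset Q}(1+\operatorname{dist}(\gamma,z))^{1-d}|\nabla_\gamma u|. \tag{3}$$
This is clear for $d=1$. For $d\ge2$ put $Q_j=\{y\in Q:|y-z|<2^j\}$, $0\le j\le J$, where $J$ is the least integer with $2^J\ge2s$. Then $Q_0=\{z\}$, $Q_J=Q$, and the sides of $Q_j$ lie between $2^{j-2}$ and $2^{j+1}$. By (1) with exponent 1, the means over $Q_j$ and $Q_{j-1}$ differ by at most $C2^{j(1-d)}T_1[u;Q_j]$. An edge $\gamma$ lies in $Q_j$ only if $2^j\ge1+\operatorname{dist}(\gamma,z)$, so summation over $j$ gives (3).

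For $p>1$, Hölder's inequality in (3) yields
$$|\bar u|^p\le C\Big(\sum_{i=1}^{2s}i^{-(d-1)/(p-1)}\Big)^{p-1}T_p[u;Q]\le Cs^{-d}\,\Gamma(s)T_p[u;Q].$$
For $p=1$ the final bound follows directly from (3). Also $\sum_Q|u-\bar u|^p\le Cs^pT_p[u;Q]$ by (1), and $s^p\le\Gamma(s)$. This proves (ii).

(iii) We may assume $A\ne\emptyset$. Partition $\Lambda$ into $s$-boxes with $s=\lceil(2|A|)^{1/d}\rceil\le N$. In each box $Q$ apply (2) with $G=Q\setminus A$, which contains at least half of $Q$. ∎

For $0<\pi\le1$ define
$$\ell(\pi)=\begin{cases}\pi^{-1/p},&p<d,\\ \pi^{-1/d}\,(1+\log(1/\pi))^{(d-1)/d},&p=d,\\ \pi^{-1/d},&d<p\le\infty.\end{cases}$$
This function is decreasing, and $\ell(\pi)\ge\pi^{-1/d}\ge1$.

**Lemma 3.** *Assume (A), let $p<\infty$ and $\pi=\pi(t)$, and let $Q\subset\Lambda$ be an $m$-box with $m\ge5\ell(\pi)$. With probability at least $1-\exp(-2^{-d-2}\pi m^d)$, every function $u$ that vanishes at the upper pins of $Q$ satisfies*
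$$\sum_Q|u|^p\le Cm^pT_p[u;Q].$$

PROOF. Let $s=\lceil(4/\pi)^{1/d}\rceil$. Then $s\le5\ell(\pi)\le m$ and $\Gamma(s)\le C\ell(\pi)^p\le Cm^p$. Partition $Q$ into $s$-boxes. Their number $J$ satisfies $J(2s)^d\ge|Q|\ge m^d$. By (A), the probability that at least half of them contain no upper pin is at most
$$2^J\exp(-\pi s^dJ/2)\le\exp(-\pi s^dJ/4)\le\exp(-2^{-d-2}\pi m^d).$$
Outside this event, the union $G$ of the boxes that contain an upper pin has $|G|\ge2^{-d-1}|Q|$. Lemma 2(ii) gives $\sum_G|u|^p\le Cm^pT_p[u;Q]$, and (2) completes the proof. ∎

We now define the estimate $F$. Call a function $g$ on $V$ *admissible* if $q_1\le g\le q_2$.

- For $1\le p<\infty$, in the lattice case, $F$ is any admissible minimizer of $T_p$.
- For $p=\infty$ and arbitrary $E$ and $V$, list the slopes $|g(y)-g(z)|/r_E(y,z)$ of all pairs of distinct sites in decreasing order. Then $F$ is an admissible function whose list is lexicographically least. In particular, it minimizes the Lipschitz constant.

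The admissible set is compact, so minimizers exist. We take any measurable choice. Off $V$, we give $F$ its value at a nearest site. The local behaviour of the image is measured by
$$w(x;\rho)=\sup_{y\in E,\ y\ne x}|f(y)-f(x)|\,\min\{1,\rho/r_E(x,y)\}.$$

## 3. LOCAL ERROR AND STRONG CONSISTENCY OF THE ESTIMATE

The next lemma replaces the compactness argument of [1].

**Lemma 4.** *Assume (A) in the lattice case, and let $p<\infty$, $\pi=\pi(t)$, $x\in\Lambda$. Let $r$ be an integer with $C_0\ell(\pi)\le r\le N$, and put $K=t+\max_{B(x,2r)}f$. With probability at least $1-C\exp(-c\pi r^d)$,*
$$\max_{B(x,r)}F\le K+\tfrac14\Big(\max_{B(x,2r)}F-K\Big)_+ .$$

PROOF. Let $M=(\max_{B(x,2r)}F-K)_+$. We may assume $M>0$. Put
$$\lambda=M/r,\qquad \varphi(y)=K+\lambda(|y-x|-r)_+ .$$
Let $u=(F-\varphi)_+$ on $B(x,2r)$ and $u=0$ elsewhere. For $h\ge0$ write $u_h=(u-h)_+$ and $A_h=\{u>h\}$.

The function $u$ vanishes where $|y-x|=2r$, so every edge that meets $A_h$ lies in $B(x,2r)$. It also vanishes at every upper pin, because $F\le q_2\le f+t\le K$ at the upper pins of $B(x,2r)$.

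*An energy inequality.* Let $g=F-u_h$. On $B(x,2r)$ we have $g=\min\{F,\varphi+h\}$ and $\varphi\ge f\ge q_1$. Hence $g$ is admissible.

Consider an edge $\{y,z\}$ that meets $A_h$, labelled so that $u_h(y)\ge u_h(z)$. Put $a=u_h(y)-u_h(z)\ge0$ and $b=g(y)-g(z)$, so that $F(y)-F(z)=a+b$. Since $g(y)=\varphi(y)+h$ and $g(z)\le\varphi(z)+h$, we have $b\ge-\lambda$. It follows that
$$|a+b|^p-|b|^p\ge2^{1-p}a^p-2\lambda^p .$$
Indeed, for $b\ge0$ the left side is at least $a^p$, and for $-\lambda\le b<0$ we use $a^p\le2^{p-1}(|a+b|^p+|b|^p)$.

At most $2d|A_h|$ edges meet $A_h$, and $g=F$ on all other edges. Therefore $T_p[F]\le T_p[g]$ implies
$$T_p[u_h]\le C\lambda^p|A_h|. \tag{4}$$

*Iteration over levels.* Suppose that $0<|A_h|\le N^d/2$. By (4) and Lemma 2(iii), for $h'>h$,
$$(h'-h)^p|A_{h'}|\le\sum u_h^p\le C\lambda^p|A_h|^{1+p/d}.$$
So raising the level by $C\lambda|A_h|^{1/d}$, with a suitable $C$, at least halves $|A_h|$. We repeat this until the set is empty. The increments are bounded by a geometric series, and thus
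$$\max u\le h+C_1\lambda|A_h|^{1/d}\qquad\text{whenever }|A_h|\le N^d/2. \tag{5}$$

*Use of the pins.* Let $\varepsilon\in(0,1)$, to be fixed below, and put $C_0=6/\varepsilon$ and $m=\lfloor\varepsilon r\rfloor$. Then $m\ge5\ell(\pi)$ and $m\ge\varepsilon r/2$. Fix a partition of $\Lambda$ into $m$-boxes. At most $(18/\varepsilon)^d$ of them meet $B(x,2r)$. Assume that the conclusion of Lemma 3 holds in each of these. Together with (4) for $h=0$, this gives
$$(M/8)^p|A_{M/8}|\le\sum u^p\le Cm^pT_p[u]\le C\varepsilon^pM^pr^d .$$
Thus $|A_{M/8}|\le C_2\varepsilon^pr^d$, where $C_1$ and $C_2$ do not depend on $\varepsilon$.

Fix $\varepsilon$ so that $C_2\varepsilon^p\le1/2$ and $C_1(C_2\varepsilon^p)^{1/d}\le1/8$. Since $r\le N$, (5) applies with $h=M/8$ and gives $\max u\le M/4$. As $\varphi=K$ on $B(x,r)$, this is the required inequality. By Lemma 3, the excluded event has probability at most $C\exp(-c\pi r^d)$. ∎

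**THEOREM 1.** *Let $f$ be bounded, assume (A), and let $x\in V$ and $t>0$.*

(i) *For $p=\infty$, arbitrary $E$ and $V$, and every $\rho>0$,*
$$P\big(|F(x)-f(x)|>t+2w(x;\rho)\big)\le2\exp\big(-\pi(t)\,|\{y\in V:r_E(x,y)\le\rho\}|\big).$$

(ii) *In the lattice case, for $1\le p\le\infty$ and every integer $r$ with $C_0\ell(\pi(t))\le r\le N$,*
$$P\big(|F(x)-f(x)|>t+3w(x;r/N)\big)\le C\exp\big(-c\,\pi(t)r^d\big). \tag{6}$$

PROOF. We bound $F(x)-f(x)$ from above using upper pins. The lower bound follows on replacing $(f,q_1,q_2)$ by $(-f,-q_2,-q_1)$.

(i) For a site $y$, let $S^+(y)$ and $S^-(y)$ be the maxima over sites $z\ne y$ of $(F(z)-F(y))/r_E(y,z)$ and of its negative, respectively. If $F(y)>q_1(y)$ and $S^-(y)>0$, then
$$S^+(y)\ge S^-(y). \tag{7}$$
Otherwise a small decrease of $F(y)$ would reduce the number of slopes equal to $S^-(y)$, and would neither alter nor create larger slopes. This contradicts lexicographic minimality.

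Write $w=w(x;\rho)$ and $K=f(x)+t+w$. Suppose that there is an upper pin $z$ with $r_E(x,z)\le\rho$. Then $F(z)\le K$. If $F(x)\le K$, we are done. Otherwise $\sigma=(F(x)-K)/\rho$ is positive and $S^-(x)\ge\sigma$.

Starting from $x_0=x$, and as long as $F(x_i)>q_1(x_i)$, use (7) to choose a site $x_{i+1}\ne x_i$ with
$$F(x_{i+1})-F(x_i)\ge\sigma\,r_E(x_i,x_{i+1}).$$
Then $S^-(x_{i+1})\ge\sigma$, so the construction can continue. The values of $F$ increase strictly, so the chain stops at a site $y\ne x$ with $F(y)=q_1(y)\le f(y)$. With $D=r_E(x,y)$, the triangle inequality gives
$$\sigma D\le F(y)-F(x)\le f(y)-f(x)-w\le wD/\rho .$$
Hence $F(x)=K+\sigma\rho\le f(x)+t+2w$. Condition (A) bounds the probability that no such pin exists.

(ii) For $p=\infty$ this follows from (i), since $|B(x,r)|\ge r^d$. Let $p<\infty$ and put
$$M_j=\max_{B(x,2^jr)}F,\qquad K_j=t+\max_{B(x,2^jr)}f .$$
Let $J$ be the first index with $2^Jr>N$. Assume that Lemma 4 holds at all the radii $2^jr$, $0\le j<J$, and that $\Lambda$ contains an upper pin. Since $\pi(t)r^d\ge1$, the probability that one of these assumptions fails is at most $C\exp(-c\pi(t)r^d)$.

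We first show that $M_J\le K_J$. The function $\min\{F,K_J\}$ is admissible, and none of its increments exceeds that of $F$ in absolute value. The set $\{F>K_J\}$ misses the pin. If it were nonempty, some edge would leave it, and truncation would strictly reduce the increment on that edge. This contradicts minimality.

Now let $U_j=3\sum_{i>j}4^{j-i}K_i$. Since $K_i$ is nondecreasing,
$$U_j\ge K_{j+1},\qquad U_j=\tfrac34K_{j+1}+\tfrac14U_{j+1},\qquad U_J=K_J .$$
Lemma 4 states that $M_j\le K_{j+1}+\frac14(M_{j+1}-K_{j+1})_+$. Downward induction therefore gives $M_j\le U_j$ for $0\le j\le J$. Finally, $K_i\le f(x)+t+2^iw(x;r/N)$, and so
$$F(x)\le U_0\le f(x)+t+3w(x;r/N).\qquad∎$$

The exceptional events in this proof depend only on the pins. Moreover, the upper bound uses only that $q_1\le f$ everywhere and that $q_2\le f+t$ at the upper pins. Suppose that $F$ is computed from envelopes $\tilde q_1\le\tilde q_2$, possibly data-dependent, which are uniformly within $\eta$ of $q_1,q_2$. Applying the argument to $f\pm\eta$ then gives Theorem 1 with $\eta$ added to the error bound.

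**THEOREM 2.** *Let $f$ be bounded. Let $F_N$ be the estimate on $V_N$, and suppose that (A) holds with a function $\pi$ independent of $N$. Assume one of the following.*

(i) *$p=\infty$; $E$ has no isolated points; the finite sets $V_N$ increase and have a dense union; and the envelopes are restrictions of one pair of fields on that union.*

(ii) *$1\le p\le\infty$, and $V_N=\{1/N,\dots,1\}^d$.*

*Then, with probability 1, $F_N\to f$ uniformly on every compact set of continuity points of $f$. In particular, $\sup_E|F_N-f|\to0$ with probability 1 for every continuous $f$.*

PROOF. With probability 1, for all rational $t>0$ and $\rho\in(0,1)$ and all sufficiently large $N$,
$$|F_N(x)-f(x)|\le t+3w(x;\rho)\qquad\text{for all }x\in V_N. \tag{8}$$
In case (ii) this follows from (6) with $r=\lfloor\rho N\rfloor$, a union bound, and the Borel–Cantelli lemma. In case (i), cover $E$ by finitely many open balls of radius $\rho/2$. Each contains infinitely many points of $\bigcup V_N$, so by (A) it almost surely contains pins of both kinds. These belong to $V_N$ for large $N$, and the proof of Theorem 1(i) gives (8).

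Let $X$ be a compact set of continuity points, and let $\varepsilon>0$. By compactness there is $\eta>0$ such that $|f(y)-f(x)|\le\varepsilon$ whenever $x\in X$ and $r_E(x,y)\le2\eta$. For large $N$, every $x\in X$ is within $\eta$ of its nearest site $x'$. Then $w(x';\rho)\le2\varepsilon+\rho\operatorname{osc}f/\eta$, where $\operatorname{osc}f=\sup f-\inf f$. By (8),
$$\limsup_N\ \sup_X|F_N-f|\le t+7\varepsilon+3\rho\operatorname{osc}f/\eta .$$
Let $t,\rho\to0$, and then $\varepsilon\to0$. ∎

For comparison, let $T$ be a general stabilizing functional as in [1], and let $\Omega$ be the common modulus of continuity of the compact set $\{T\le T[f]\}$. This set contains both $f$ and the estimate. So the error is at most $t+2\Omega(\rho)$ once every point has pins of both kinds within distance $\rho$. This recovers Theorem 2 of [1], essentially by the argument of [6]. That bound is governed by the roughest function in the sublevel set, whereas Theorem 1 involves only $f$.

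## 4. CHOICE OF THE FUNCTIONAL AND LOCALIZATION OF BOUNDARIES

We now work in the lattice case. Fix $\alpha>0$, $0<\beta\le1$, $L>0$ and $0<\kappa\le2^{-\alpha-1}$. Let $\mathcal P$ consist of all images $f$ and laws of $(q_1,q_2)$ such that

- $|f(x)-f(y)|\le L|x-y|^\beta$ on $E$;
- $\xi_1,\xi_2\le2$, and (A) holds with $\pi(t)=\kappa t^\alpha$ for $0<t\le2$.

For example, independent additive noise that is uniform on $[-1,1]$ satisfies the second condition with $\alpha=1$.

Let $\|g\|_\nu=(N^{-d}\sum_V|g|^\nu)^{1/\nu}$ and $\|g\|_\infty=\max_V|g|$. For any estimate $G$ based on $(q_1,q_2)$, put $R_\nu(G)=\sup_{\mathcal P}\mathbb E\|G-f\|_\nu$. Define
$$v^\circ=N^{-d\beta/(d+\alpha\beta)},\qquad v^*=(N^{-d}\log N)^{\beta/(d+\alpha\beta)},$$
$$v_p=\begin{cases}N^{-p\beta/(p+\alpha\beta)},&p<d,\\ (N^{-d}\log^{d-1}N)^{\beta/(d+\alpha\beta)},&p=d,\\ v^\circ,&d<p\le\infty.\end{cases}$$
From now on $N$ is large, and constants, including those implied by $\asymp$, may also depend on $\alpha,\beta,L,\kappa,\nu$.

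**THEOREM 3.** *Let $1\le p\le\infty$ and $1\le\nu<\infty$. Then*
$$R_\nu(F)\asymp v_p,\qquad R_\infty(F)\asymp\max\{v_p,v^*\}, \tag{9}$$
$$\inf_GR_\nu(G)\asymp v^\circ,\qquad \inf_GR_\infty(G)\asymp v^*. \tag{10}$$
*Under the noise condition of $\mathcal P$, every site $x$ such that $|f(y)-f(x)|\le L|y-x|^\beta$ for all $y\in E$ satisfies*
$$\big(\mathbb E|F(x)-f(x)|^\nu\big)^{1/\nu}\le Cv_p. \tag{11}$$
*For $\alpha=1$, (9) and (10) remain true when the noise is restricted to be additive, independent and uniform on $[-1,1]$.*

Thus $F$ has the minimax order for finite $\nu$ exactly when $p>d$ or $p=d=1$. It has the minimax order in the uniform norm exactly when $p>d$ or $p=d\le2$.

PROOF. *Upper bounds.* Substitution in the definition of $\ell$ gives
$$\ell(v_p^\alpha)\asymp\ell(\kappa v_p^\alpha)\asymp Nv_p^{1/\beta}. \tag{12}$$
Let $v$ be either $v_p$ or $\max\{v_p,v^*\}$, and let $r=\lceil C_3Nv^{1/\beta}\rceil$ with $C_3$ a large constant. For large $N$ we have $r\le N$. Since $\ell$ decreases, (12) gives $r\ge C_0\ell(\kappa t^\alpha)$ for all $t\in[v,2]$. The Hölder condition at $x$ gives $w(x;r/N)\le L(r/N)^\beta\le Cv$. By (6), for $\lambda\ge1$,
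$$P\big(|F(x)-f(x)|>(\lambda+C)v\big)\le C\exp\big(-c\kappa C_3^d\lambda^\alpha N^dv^{\alpha+d/\beta}\big).$$
This also holds when $\lambda v>2$, because $|F-f|\le2$ on $V$.

For $v=v_p$ we have $N^dv^{\alpha+d/\beta}\ge1$. Integration in $\lambda$ gives (11), and hence $R_\nu(F)\le Cv_p$.

For $v=\max\{v_p,v^*\}$ we have $N^dv^{\alpha+d/\beta}\ge\log N$. If $c\kappa C_3^d\ge d+1$, a union bound gives
$$P(\|F-f\|_\infty>(\lambda+C)v)\le CN^{-\lambda^\alpha},$$
and so $R_\infty(F)\le Cv$. Taking $p>d$ also proves the upper bounds in (10).

*Test images.* Let $m\le N$ be a multiple of 8, and place $J=\lfloor N/m\rfloor^d$ disjoint cubes $Q$ of side $m$ in $\Lambda$, with centres $c_Q$. In lattice units put
$$\psi_Q(y)=\min\{1,(3-8|y-c_Q|/m)_+\}.$$
These functions have disjoint supports. Each equals 1 at $2^{-d}m^d$ sites of $Q$, and equals 0 at no fewer than $m^d/4$ sites of $Q$. With $\delta=L(m/8N)^\beta$, every image
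$$f=\delta\sum_Q\eta_Q\psi_Q,\qquad\eta_Q\in\{0,1\},$$
satisfies the Hölder condition and $0\le f\le\delta$. All our choices will have $m\to\infty$ and $\delta\to0$.

Let $\zeta(x)$, $x\in V$, be independent symmetric variables on $[-1,1]$ with $P(\zeta\ge1-t)=t^\alpha/2$ for $0\le t\le1$. In what follows the envelopes are $q_1=n-1$ and $q_2=n+1$, for an observation $n$ to be specified.

*Lower bounds for all estimates.* At each site put
$$n=\begin{cases}1+f,&\zeta>1-f,\\ -1+f,&\zeta<-1+f,\\ \zeta,&\text{otherwise.}\end{cases}$$
Then $|n-f|\le1$. For $t\le2$, the inequality $\zeta>1-t/2$ implies $\xi_1\le t$, and $\zeta<-1+t/2$ implies $\xi_2\le t$. Each has probability $2^{-\alpha-1}t^\alpha$, so this model belongs to $\mathcal P$. For $\alpha=1$ we take instead $n=\zeta+2$ if $\zeta<-1+f$, and $n=\zeta$ otherwise. Then $n-f$ is uniform on $[-1,1]$.

Let the $\eta_Q$ be independent fair bits, independent of $\zeta$. Call $Q$ *silent* if $|\zeta|\le1-\delta$ throughout $Q$. Different cubes are silent independently, each with probability
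$$(1-\delta^\alpha)^{m^d}\ge\exp(-2\delta^\alpha m^d).$$
On a silent cube, $n=\zeta$ whatever the value of $\eta_Q$. Condition on $\zeta$ and on the bits of the other cubes. The data are then fixed, while the bits of the silent cubes remain fair. So any estimate has conditional mean error at least $\delta/2$ at each site of a silent cube where $\psi_Q=1$.

Take $m\asymp N(v^\circ)^{1/\beta}$. Then $\delta^\alpha m^d$ is bounded, and hence $R_\nu(G)\ge R_1(G)\ge c\delta\asymp v^\circ$.

Next let $m$ be the largest multiple of 8 not exceeding $\varepsilon N(v^*)^{1/\beta}$, with a small fixed $\varepsilon$. Then $\delta^\alpha m^d\le C\varepsilon^{d+\alpha\beta}\log N$, while $\log J\ge c\log N$ with $c$ independent of $\varepsilon$. So for small $\varepsilon$ each cube is silent with probability at least $1/J$. Some cube is then silent with probability at least $1/2$, and $R_\infty(G)\ge\delta/4\asymp v^*$. This proves (10).

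*Lower bound for $F$.* In view of (10), it remains to prove $R_1(F)\ge cv_p$ when $d\ge2$ and $p\le d$. Take all $\eta_Q=1$ and $n=f+\zeta$. This model belongs to $\mathcal P$. With $\tau=\delta^\alpha$, we claim that
$$\mathbb E\,T_p[F]\le CN^d\delta^p\ell(\tau)^{-p}. \tag{13}$$
It suffices to find an admissible $g$ that satisfies this bound. Let $Z=\{q_1>0\}$. At a site of $Z$ we have $\xi_1<\delta$, so $\mathbb E|Z|\le\tau N^d$.

For $p<d$ take $g=\max\{q_1,0\}$. It is admissible because $q_2\ge f\ge0$. It takes values in $[0,\delta]$ and vanishes off $Z$. Hence $T_p[g]\le2d\,\delta^p|Z|$, which gives (13).

For $p=d$ let $s=\tau^{-1/(2d)}$ and
$$\chi(y)=\Big(1-\frac{\log(1+|y|)}{\log s}\Big)_+ .$$
The increments of $\chi$ near $y$ are at most $C/((1+|y|)\log s)$, and $\chi(y)=0$ for $|y|\ge s-1$. So their $d$-th powers have sum at most $C\log^{1-d}s$. Put
$$g_0=\delta\max_{z\in Z}\chi(\cdot-z),\qquad g=\min\{g_0,q_2\},$$
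with $g_0=0$ if $Z$ is empty. Then $g_0\ge q_1$, so $g$ is admissible, and $0\le g\le\delta$. An increment of a maximum is at most the largest of the individual increments. Therefore $T_d[g_0]\le C\delta^d|Z|\log^{1-d}s$.

If $g(x)\ne g_0(x)$, then $\xi_2(x)<\delta$, and $\xi_1(z)<\delta$ for some $z$ with $|z-x|<s$. Here $z\ne x$, because $\xi_1+\xi_2=2$. By independence, this has probability at most $Cs^d\tau^2=C\tau^{3/2}$. Each such site adds at most $2d\,\delta^d$ to the functional. Thus
$$\mathbb E\,T_d[g]\le CN^d\delta^d\big(\tau\log^{1-d}(1/\tau)+\tau^{3/2}\big),$$
and (13) follows.

For sites $x,y\in Q$ with $\psi_Q(x)=1$ and $\psi_Q(y)=0$,
$$\delta\le|F(x)-f(x)|+|F(y)-f(y)|+|F(x)-F(y)|.$$
Average over such pairs, apply (1) with exponent 1, and sum over the cubes. This gives
$$\delta\le C\|F-f\|_1+CmN^{-d}T_1[F]\le C\|F-f\|_1+Cm\,(N^{-d}T_p[F])^{1/p}.$$
By (13) and Jensen's inequality,
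$$\delta\le C\,\mathbb E\|F-f\|_1+C\delta\,m/\ell(\tau). \tag{14}$$
Let $m$ be the largest multiple of 8 not exceeding $\varepsilon Nv_p^{1/\beta}$. For small fixed $\varepsilon$ we have $\delta\le v_p$. Hence $\ell(\tau)\ge\ell(v_p^\alpha)$, and (12) gives $m/\ell(\tau)\le C\varepsilon$. Choose $\varepsilon$ so that the last term of (14) is at most $\delta/2$. Then $\mathbb E\|F-f\|_1\ge c\delta\asymp v_p$. ∎

Consider, for example, a Lipschitz image on an $N\times N$ lattice with uniform noise. The worst-case errors have the following orders.

| Functional | Mean absolute error | Uniform error |
|---|---|---|
| $T_p$, $1\le p<2$ | $N^{-p/(p+1)}$ | $N^{-p/(p+1)}$ |
| $T_2$ | $(N^{-2}\log N)^{1/3}$ | $(N^{-2}\log N)^{1/3}$ |
| $p>2$, and minimax | $N^{-2/3}$ | $(N^{-2}\log N)^{1/3}$ |

The practical aim in [1] is to locate the boundaries of an image with finitely many values. For this problem all $p$ give the same order of accuracy. That order is the one familiar from the theory of edge estimation [14].

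**THEOREM 4.** *Assume (A) in the lattice case, with $\pi$ independent of $N$, and let $1\le p\le\infty$. Suppose that $f$ takes its values in a known finite set whose elements are at least $\Delta$ apart. There is a constant $C_*$, depending only on $d$, $p$, $\pi(\Delta/4)$ and $\operatorname{osc}f/\Delta$, with the following property. For large $N$, with probability at least $1-N^{-2}$, rounding $F$ to the nearest possible value returns $f(x)$ at every site $x$ such that $f$ is constant on the ball of radius $C_*(\log N)^{1/d}/N$ about $x$.*

*Let $d\ge2$, let the values be $0$ and $\Delta\le1/2$, and let the noise be additive, independent and uniform on $[-1,1]$. Then no estimate has this property for all images if $C_*$ is replaced by a sufficiently small positive constant.*

PROOF. Take $t=\Delta/4$ and $r=\lceil C_4(\log N)^{1/d}\rceil$, with $C_4$ large in terms of $d$, $p$ and $\pi(t)$. By (6) and a union bound, with probability at least $1-N^{-2}$ the error at every site $x$ is at most $\Delta/4+3w(x;r/N)$. If $f$ is constant within distance $D$ of $x$, then $w(x;r/N)\le r\operatorname{osc}f/(ND)$. For $D\ge13\,r\operatorname{osc}f/(N\Delta)$ the error is therefore less than $\Delta/2$.

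For the second assertion, take $\lfloor N/m\rfloor^{d-1}\ge N^{1/2}$ cubes of side $m=\lfloor\varepsilon(\log N)^{1/d}\rfloor$ along one face. Let $f=\Delta\eta_Q$ on the pixels of $Q$, with fair bits $\eta_Q$, and let $f=0$ elsewhere. Use the construction for uniform noise from the proof of Theorem 3, with $\delta=\Delta$. For small $\varepsilon$, each cube is silent with probability at least $N^{-1/2}$. So some cube is silent with probability at least $1/2$. Averaged over the bits, any estimate then errs at a central site of a cube with probability at least $1/4$. The image is constant within distance $m/(4N)$ of that site. ∎
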